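# Improving on the Cut-Set Bound via the Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Özgür and Xie used the blowing-up lemma to bound the capacity of a memoryless symmetric primitive relay channel away from the multiple-access cut $C_{XY}+R_0$, for every relay rate $R_0>0$. We determine how far this conclusion extends when the alphabets are finite and the two links are driven by independent copies of a stationary noise process. It holds whenever the noise is a Kolmogorov process, that is, has a trivial tail. This includes noise for which the geometric step of their proof is false. Conversely, every weakly mixing process that is not Kolmogorov has a stationary coding which, used as an erasure pattern, makes the cut-set bound tight at every $R_0$.

As an application, we consider erasure links with a weakly mixing erasure pattern. When the relay has a feedback link of vanishing rate to the source, the multiple-access cut is attained at some $R_0>0$ if and only if the pattern is not Kolmogorov. Without feedback, we construct Kolmogorov patterns whose gap to the cut-set bound is $R_0^{\beta+o(1)}$ for any given $\beta>2$, and others whose gap vanishes arbitrarily fast.

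## I. Introduction

In a primitive relay channel, a source $X$ is heard by a destination $Y$ and a relay $Z$, and the relay has a noiseless link of rate $R_0$ to the destination. The cut-set bound [1] allows each bit on this link to add a full bit to the capacity. When the two receivers have independent, identical memoryless channels, this never happens. Zhang [2] proved this and Xue [3] quantified it. Wu, Özgür and Xie [4] traced it to an entropy inequality: a relay message that is almost determined by the codeword is also almost determined by the destination's observation. Their bounds were later sharpened through reverse hypercontractivity [5], auxiliary random variables [6] and convex geometry [7]. All of these works assume memoryless channels.

The proof in [4] rests on concentration of measure in Hamming space. For processes with memory, the reach of concentration is understood. The blowing-up property forces a process to be Bernoulli, that is, a stationary coding of an i.i.d. process, and a slightly weaker property characterizes the Bernoulli processes [8], [9]. One might therefore expect the conclusion of [4] to stop at Bernoulli noise.

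We show that it stops at Kolmogorov noise instead, which is a strictly larger class [10], [11]. For finite alphabets and independent, identically distributed noise processes on the two links, a trivial tail already forces a gap to the multiple-access cut. Among weakly mixing processes, no larger class closed under stationary coding has this property. To our knowledge, the Kolmogorov property has not previously been characterized through the capacity of a relay channel.

The main work is the converse. Under Kolmogorov noise, revealing $o(n)$ bits can shift the mean of a Lipschitz function of the noise by order $n$. We prove that it still cannot separate the output entropies of the two receivers by order $n$, whatever the input distribution.

The resulting gap is not explicit, and we do not improve the numerical bounds for memoryless channels. Our last result shows that no gap uniform over Kolmogorov noise exists, even for binary erasure links.

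### A. Organization of the Paper

Section II gives the model and Section III recalls earlier bounds. Section IV states the general results, and Section V treats erasure links. Sections VI–VIII contain the proofs of the theorems, and Section IX concludes.

## II. Channel Model

Let $\Omega_X,\Omega_N,\Omega$ be finite sets and let $\phi:\Omega_X\times\Omega_N\to\Omega$. Let $N=(N_t)_{t\in\mathbb Z}$ be a stationary $\Omega_N$-valued process and $N'$ an independent copy. The relay and the destination observe
$$Z_t=\phi(X_t,N_t),\qquad Y_t=\phi(X_t,N'_t).\tag{1}$$
Taking the $N_t$ to be i.i.d. random maps gives the channels of [4]. The model also covers additive noise with memory, bursty erasures and finite-state fading.

A code of length $n$ maps a uniform message $M\in[1:2^{nR}]$, independent of $(N,N')$, to $X^n$. The relay sends $I_n=f_n(Z^n)\in[1:2^{nR_0}]$, and the destination decodes from $(Y^n,I_n)$. The capacity $C(R_0)$ is the supremum of the rates achievable with vanishing average error probability. We put
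$$C_{XY}=\limsup_n\tfrac1n\max_{p(x^n)}I(X^n;Y^n).$$
Logarithms are binary, $H_2$ is the binary entropy function, $h(\cdot)$ denotes entropy rate, and integer rounding of rates is ignored.

We also consider *feedback of rate $\rho$*. After time $t$ the relay sends the source a symbol $J_t\in\mathcal J_t$ computed from $Z^t$, where $\prod_t|\mathcal J_t|\le2^{n\rho}$. The input $X_t$ is then a function of $(M,J^{t-1})$. Let $C^+(R_0)\ge C(R_0)$ be the limit of the resulting capacity as $\rho\downarrow0$.

### A. Classes of Noise Processes

Let $T$ be the shift. A *stationary coding* of $N$ is a process $S_t=F(T^tN)$ with $F$ measurable and finite-valued.

The process $N$ is *weakly mixing* if $(N,N')$ is ergodic, so this is the natural ergodicity assumption for (1). In that case $(N,N')$ is ergodic under every power of $T$, and stationary codings of $N$ are weakly mixing.

The process $N$ is *Kolmogorov* if its tail $\mathcal T=\bigcap_r\sigma(N_t:t\le-r)$ contains only events of probability $0$ or $1$. By reverse martingale convergence, this implies
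$$\lim_{r\to\infty}I(N_1^\ell;N_{-\infty}^{-r})=0\quad\text{for each fixed }\ell.\tag{2}$$
Kolmogorov processes are weakly mixing.

We use the following theorem of Pinsker, Rokhlin and Sinai [12, Ch. 18]: *an event $E\in\sigma(N)$ lies in $\mathcal T$, up to a null set, if and only if the process $(1_E\circ T^t)_t$ has entropy rate zero.* In particular, stationary codings of Kolmogorov processes are Kolmogorov.

Let $d$ be the Hamming distance divided by $n$, and let $\bar d$ be the associated transportation distance. The process $N$ is *very weak Bernoulli* if
$$\mathbb E\,\bar d\big(P_{N^n|N_{-\infty}^0},P_{N^n}\big)\to0.$$
This is equivalent to being Bernoulli [9].

## III. Existing Upper Bounds

Fano's inequality gives the following bound for any noise.

**Proposition 3.1 (Cut-set bound).** We have $C(R_0)\le C_{\rm CS}(R_0)$, where
$$C_{\rm CS}(R_0)=\limsup_n\max_{p(x^n)}\min\Big\{\tfrac1nI(X^n;Y^n,Z^n),\ \tfrac1nI(X^n;Y^n)+R_0\Big\}.$$

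The improvement in [4] comes from the next result.

**Proposition 3.2 (Wu, Özgür and Xie [4]).** Let $N$ be i.i.d. and $X^n$ independent of the noise. Put $a=\frac1nH(I_n|X^n)$ and $r=\sqrt{(a\ln2)/2}$. Then
$$\mathbb E\,d\big(Y^n,f_n^{-1}(I_n)\big)\le r,\tag{3}$$
and, if $r\le1-1/|\Omega|$,
$$H(I_n|Y^n)\le n\big[H_2(r)+r\log(|\Omega|-1)\big].\tag{4}$$

The geometric step (3) is stated in [4] for many independent repetitions of the code. The form above follows by the law of large numbers. Inequality (4) is derived from it by counting the points in a Hamming ball.

Liu and Özgür [5] replaced the right side of (4) by $O(n\sqrt a)$. Hence $C_{XY}+R_0-C(R_0)$ is at least of order $R_0^2$, as $R_0\to0$, for every memoryless channel of this form.

## IV. New Results for Noise with Memory

### A. Improving on the Cut-Set Bound

**Theorem 4.1.** Suppose the noise in (1) is Kolmogorov. For every $R_0>0$ there is $g\in(0,R_0)$, depending on $R_0$ and the channel, such that
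$$C(R_0)\le C_{\rm CS}(R_0-g)\qquad\text{and}\qquad C^+(R_0)\le C_{XY}+R_0-g.$$

Thus the cut-set bound is loose at every $R_0>0$ where it equals $C_{XY}+R_0$. No rate of convergence in (2) is required.

The difficulty is that (2) controls only windows of fixed length, whereas a code can tie together symbols at all distances. Our proof considers inputs that nearly maximize a slightly perturbed entropy difference. The perturbation penalizes dependence between blocks. After a small random set of input blocks is revealed, the two receivers can then be compared one block at a time.

### B. Necessity of the Kolmogorov Property

**Theorem 4.2.** For a weakly mixing process $N$, the following are equivalent.

1. $N$ is Kolmogorov.
2. Every channel (1) whose noise is a stationary coding of $N$ satisfies $C(R_0)<C_{XY}+R_0$ for all $R_0>0$.

When they fail, one such channel has
$$C(R_0)=C_{\rm CS}(R_0)=\min\{\pi+R_0,\ 2\pi-\pi^2\}\quad\text{for all }R_0\ge0,$$
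where $\pi=C_{XY}\in(0,1)$.

### C. Where the Geometric Argument Stops

Theorem 4.1 cannot be obtained by extending (3), even in qualitative form.

**Proposition 4.1.** Suppose the output $\phi(x,s)$ determines $s$, and fix any sequence of input distributions. Suppose that for every $\epsilon>0$ there is $\delta>0$ such that, for all large $n$ and all $f_n$,
$$H(I_n|X^n)\le n\delta\quad\Longrightarrow\quad\mathbb E\,d\big(Y^n,f_n^{-1}(I_n)\big)\le\epsilon.$$
Then $N$ is very weak Bernoulli.

This is a variant of the characterizations in [8], [9]. A proof is given in the Appendix.

**Example 4.1.** Color the integers by fair coin flips and run an independent simple random walk. Let $N_t$ consist of the color at the walker's position and the next step. This process is Kolmogorov [13] but not very weak Bernoulli [11].

Let each input consist of four bits indexed by $\Omega_N$, and let $\phi(x,s)=(s,x_s)$. Uniform inputs maximize both cuts, so $C_{\rm CS}(R_0)=\min\{1+R_0,7/4\}$. By Proposition 4.1, the geometric step fails for every sequence of input distributions. By Theorem 4.1, the cut-set bound is nevertheless loose for all $0<R_0\le3/4$.

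## V. Binary Erasure Links

Let $S$ be a stationary binary process with $\pi=\Pr(S_0=1)\in(0,1)$. The input is binary, and the relay receives $X_t$ if $S_t=1$ and an erasure otherwise. The destination's link uses an independent copy $S'$. Uniform inputs maximize both cuts, so
$$C_{XY}=\pi,\qquad C_{\rm CS}(R_0)=\min\{\pi+R_0,\ 2\pi-\pi^2\}.$$

With vanishing feedback, the dichotomy holds for each individual channel, with no recoding of the noise.

**Theorem 5.1.** Let $S$ be weakly mixing. If $S$ is Kolmogorov, then $C^+(R_0)<\pi+R_0$ for every $R_0>0$. Otherwise there is $r^*>0$ such that $C^+(R_0)=\pi+R_0$ for all $0<R_0\le r^*$.

### A. The Size of the Gap

Let $G(R_0)=C_{\rm CS}(R_0)-C(R_0)$ be the gap without feedback. Its positivity extends to Kolmogorov noise, but its quadratic lower bound does not.

**Theorem 5.2.**

1. For every $\beta>2$ there are a Kolmogorov erasure pattern and constants $c_1,c_2>0$ such that, for all small $R_0>0$,
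$$c_1\Big(\frac{R_0}{\log(1/R_0)}\Big)^{\beta}\le G(R_0)\le c_2R_0^\beta\log\frac1{R_0}.$$
2. For every nondecreasing $\omega:(0,1]\to(0,\infty)$ there is a Kolmogorov erasure pattern with $0<G(R_0)\le\omega(R_0)$ for all $0<R_0\le1/8$.

## VI. Proof of Theorem 4.1

Write $\xi_t=(N_t,N'_t)$. An *$n$-pair* $(V,X^n)$ consists of a finite-valued variable $V$ and an input $X^n$, jointly distributed with $\xi^n$ in an arbitrary way. The outputs are defined by (1). The *cost* of the pair is $I(V,X^n;\xi^n)$.

The following lemma takes the place of (4). Its proof is in Section VI-B.

**Lemma 6.1.** Let $N$ be Kolmogorov. For every $\epsilon>0$ there are $\delta>0$ and $n_0$ such that every $n$-pair with $n\ge n_0$ and cost at most $n\delta$ satisfies
$$|H(Y^n|V)-H(Z^n|V)|\le n\epsilon.$$

### A. From Lemma 6.1 to the Theorem

Consider a reliable sequence of codes with feedback rate $\rho\ge0$. Put $J=J^n$ and $na=H(I_n|M,J)$. The input $X^n$ is a function of $(M,J)$, and $N'$ is independent of $(M,J,I_n)$. Fano's inequality gives
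$$\begin{aligned}nR-o(n)&\le I(M;J)+I(M;Y^n|J)+I(M;I_n|Y^n,J)\\&\le n\rho+I(X^n;Y^n)+H(I_n|Y^n,J)-na.\end{aligned}\tag{5}$$
This holds for any noise.

Take $\delta$ from Lemma 6.1 with $\epsilon=R_0/4$. Let $g=\min\{\delta,R_0\}/2$ and suppose $\rho\le\delta/2$. We claim that for $n\ge n_0$,
$$H(I_n|Y^n,J)-na\le n(R_0-g).\tag{6}$$

If $a\ge g$, this follows from $H(I_n)\le nR_0$. If $a<g$, then
$$I(M,J,I_n;\xi^n)\le H(J)+H(I_n|M,J)\le n\delta,$$
so Lemma 6.1 applies with both $V=J$ and $V=(J,I_n)$. Since $H(I_n|Z^n,J)=0$,
$$\begin{aligned}H(I_n|Y^n,J)={}&\big[H(Y^n|J,I_n)-H(Z^n|J,I_n)\big]\\&-\big[H(Y^n|J)-H(Z^n|J)\big]\le nR_0/2.\end{aligned}$$
This proves (6).

Combining (5) and (6),
$$R\le\rho+\tfrac1nI(X^n;Y^n)+R_0-g+o(1).$$
Letting $\rho\downarrow0$ gives the bound on $C^+$. When $\rho=0$, the same input distribution also satisfies $R\le\frac1nI(X^n;Y^n,Z^n)+o(1)$. This gives the bound on $C$. ∎

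### B. Proof of Lemma 6.1

Several ingredients below are borrowed. The telescoping sum is the Csiszár–Körner identity, applied to relay channels in [6]. Extracting independence from extremality follows the idea of Geng and Nair [14]. The averaging over orders is Han's [15]. Revealing a few random coordinates to weaken dependence appears in [16], [17].

**Step 1: an extremal quantity.** Fix $\theta>0$. For an $n$-pair, let
$$\Phi=H(Y^n|V)-(1+\theta)H(Z^n|V),$$
and define
$$\Gamma=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\sup\{\Phi:\ \text{cost}\le n\delta\}.$$
It suffices to prove $\Gamma\le0$ for every $\theta$. Indeed, $H(Y^n|V)-H(Z^n|V)\le\Phi+n\theta\log|\Omega|$, and exchanging $N$ with $N'$ gives the opposite inequality.

Suppose that $\Gamma>0$, and fix $\gamma>0$. There are $\delta_0>0$ and $\ell_0$ such that $\Phi\le\ell(\Gamma+\gamma)$ for all $\ell$-pairs with $\ell\ge\ell_0$ and cost at most $\ell\delta_0$. Every $\ell$-pair has $\Phi\le\ell\log|\Omega|$. Hence, with $\lambda=\delta_0^{-1}\log|\Omega|$,
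$$\Phi\le\ell(\Gamma+\gamma)+\lambda\cdot\text{cost}\qquad\text{for every $\ell$-pair with }\ell\ge\ell_0.\tag{7}$$
The constant $\lambda$ does not depend on $\ell$. We will use (7) to obtain a strictly better bound at much larger lengths.

**Step 2: blocks in a random order.** Let $\ell\ge\ell_0$ and $n=m\ell$, and take an $n$-pair of cost at most $n\delta$. Divide time into $m$ consecutive blocks of length $\ell$.

For a permutation $\sigma$ of $[1:m]$, let $\mathbf X_j$ be the input in block $\sigma(j)$. Define $\mathbf Y_j,\mathbf Z_j,\mathbf N_j,\mathbf N'_j,\boldsymbol\xi_j$ in the same way. Information quantities are computed for fixed $\sigma$, and $\mathbb E_\sigma$ averages them over all permutations. Put
$$V_j=(V,\mathbf Z_{<j},\mathbf Y_{>j})$$
and
$$\begin{aligned}c_j&=I(V_j,\mathbf X_j;\boldsymbol\xi_j),\\ e_j&=I(\mathbf Z_j;\mathbf Z_{<j}|V,\mathbf X_{<j}),\\ d_j&=|H(\mathbf Y_j|V,\mathbf X_{<j})-H(\mathbf Z_j|V,\mathbf X_{<j})|.\end{aligned}$$
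Also let
$$\tau_\ell=\tfrac1\ell H(\xi^\ell)-h(\xi),\qquad\kappa_{\ell,s}=I\big(\xi_1^\ell;\xi_{-\infty}^{-(s-1)\ell}\big).$$
Then $\tau_\ell\to0$ as $\ell\to\infty$. By (2), $\kappa_{\ell,s}\to0$ as $s\to\infty$ with $\ell$ fixed.

The next lemma, proved in Section VI-C, bounds the error terms.

**Lemma 6.2.** For every $\sigma$ and every integer $s\ge1$,
$$\sum_jc_j\le n(\tau_\ell+2\delta),\qquad\sum_je_j\le n(\tau_\ell+2\delta),$$
$$\sum_jd_j\le m+n\log|\Omega|\sqrt{2(\kappa_{\ell,s}+s\ell\delta)}.$$

**Step 3: telescoping.** Define
$$y_j=\mathbb E_\sigma H(\mathbf Y_j|V_j),\quad z_j=\mathbb E_\sigma H(\mathbf Z_j|V_j),\quad w_j=\mathbb E_\sigma H(\mathbf Z_j|V,\mathbf Z_{<j}).$$
Then $w_j\ge z_j$ and $\sum_jw_j=H(Z^n|V)$. Moreover,
$$H(\mathbf Z_{<j},\mathbf Y_{\ge j}|V)-H(\mathbf Z_{\le j},\mathbf Y_{>j}|V)=H(\mathbf Y_j|V_j)-H(\mathbf Z_j|V_j).$$
Summing over $j$ gives
$$\Phi=\sum_j\varphi_j,\qquad\varphi_j=y_j-z_j-\theta w_j.$$

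By stationarity, $(V_j,\mathbf X_j)$ is an $\ell$-pair of cost $c_j$. Thus (7) gives
$$\varphi_j\le\psi_j:=y_j-(1+\theta)z_j\le\ell(\Gamma+\gamma)+\lambda\,\mathbb E_\sigma c_j.\tag{8}$$
Put $\theta'=\theta/(1+\theta)$. The identity $(1+\theta)\varphi_j=\psi_j+\theta\big(y_j-(1+\theta)w_j\big)$ also gives
$$\varphi_j\le(1-\theta')\psi_j+\theta'(y_j-w_j).\tag{9}$$

**Step 4: the first few terms are smaller.** Fix $\eta\in(0,1/2)$ and let $j\le k:=\lfloor\eta m\rfloor$. We bound $y_j-w_j$.

Let $u_i=\mathbb E_\sigma H(\mathbf Y_i|V,\mathbf Y_{>i})$. Dropping $\mathbf Y_{i+1}$ from the conditioning and exchanging positions $i$ and $i+1$ shows that $u_i\le u_{i+1}$. Also $y_j\le u_j$. Therefore
$$\begin{aligned}(m-j+1)y_j&\le\sum_{i\ge j}u_i=\mathbb E_\sigma H(\mathbf Y_{\ge j}|V)\\&\le\mathbb E_\sigma H(\mathbf X_{<j})+\sum_{i\ge j}\mathbb E_\sigma H(\mathbf Y_i|V,\mathbf X_{<j})\\&\le(j-1)\ell\log|\Omega_X|+(m-j+1)\,\mathbb E_\sigma H(\mathbf Y_j|V,\mathbf X_{<j}).\end{aligned}$$
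The last line uses the symmetry among the positions $i\ge j$. By the definitions of $d_j$ and $e_j$,
$$H(\mathbf Y_j|V,\mathbf X_{<j})\le d_j+H(\mathbf Z_j|V,\mathbf X_{<j})\le d_j+e_j+H(\mathbf Z_j|V,\mathbf Z_{<j}).$$
Since $(j-1)/(m-j+1)\le2\eta$, we obtain
$$y_j-w_j\le2\eta\ell\log|\Omega_X|+\mathbb E_\sigma(d_j+e_j).\tag{10}$$

**Step 5: conclusion.** Use (8)–(10) for $j\le k$, and (8) alone for $j>k$. With Lemma 6.2, this yields
$$\begin{aligned}\frac\Phi n\le{}&\Big(1-\theta'\frac km\Big)(\Gamma+\gamma)+2\theta'\eta^2\log|\Omega_X|\\&+(\lambda+1)(\tau_\ell+2\delta)+\frac1\ell+\log|\Omega|\sqrt{2(\kappa_{\ell,s}+s\ell\delta)}.\end{aligned}\tag{11}$$

If $\ell$ does not divide $n$, discard the incomplete block. This lowers $\Phi$ by at most $\ell\log|\Omega|$ and does not increase the cost. So (11) holds for all large $n$, with $2\delta$ in place of $\delta$ and an added $o(1)$.

Take the supremum over pairs. Then let $n\to\infty$, $\delta\to0$, $s\to\infty$, $\ell\to\infty$ and $\gamma\to0$, in that order. We get
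$$\Gamma\le(1-\theta'\eta)\Gamma+2\theta'\eta^2\log|\Omega_X|,$$
that is, $\Gamma\le2\eta\log|\Omega_X|$. Since $\eta$ is arbitrary, this contradicts $\Gamma>0$. ∎

### C. Proof of Lemma 6.2

Put $W=(V,X^n)$. Since $H(\xi^n)\ge nh(\xi)$, we have $mH(\xi^\ell)-H(\xi^n)\le n\tau_\ell$.

*The terms $c_j$.* The pair $(V_j,\mathbf X_j)$ is a function of $(W,\mathbf N_{<j},\mathbf N'_{>j})$. Hence
$$H(\boldsymbol\xi_j|V_j,\mathbf X_j)\ge H(\mathbf N_j|W,N'^n,\mathbf N_{<j})+H(\mathbf N'_j|W,N^n,\mathbf N'_{>j}).$$
The right sides sum to $H(N^n|W,N'^n)+H(N'^n|W,N^n)$. As $N$ and $N'$ are independent and $I(W;\xi^n)\le n\delta$, this sum is at least $H(\xi^n)-2n\delta$. The first bound follows.

*The terms $e_j$.* By data processing and the chain rule,
$$e_j\le I(\mathbf X_j,\boldsymbol\xi_j;\boldsymbol\xi_{<j}|V,\mathbf X_{<j})\le I(\mathbf X_j;\xi^n|V,\mathbf X_{<j})+I(\boldsymbol\xi_j;W,\boldsymbol\xi_{<j}).$$
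The first terms sum to $I(X^n;\xi^n|V)\le n\delta$. The second terms sum to $mH(\xi^\ell)-H(\xi^n|W)\le n(\tau_\ell+\delta)$.

*The terms $d_j$.* First consider any $\ell$-pair $(U,X^\ell)$ of cost $c$. If $\xi^\ell$ were replaced by an independent copy, $(U,Y^\ell)$ and $(U,Z^\ell)$ would have the same law. By Pinsker's inequality, their actual laws are within $\sqrt{2c}$ in total variation.

They can therefore be coupled with the same $U$ and with $\Pr(Y^\ell\ne Z^\ell)\le\sqrt{2c}$. Fano's inequality gives
$$|H(Y^\ell|U)-H(Z^\ell|U)|\le1+\ell\log|\Omega|\sqrt{2c}.$$
Taking $U=(V,\mathbf X_{<j})$, we find
$$d_j\le1+\ell\log|\Omega|\sqrt{2I(W;\boldsymbol\xi_j)}.\tag{12}$$

Now index the blocks in time order. Let $\xi_{[b]}$ be the noise in block $b$, and let $\xi^-_{[b]}$ collect the earlier blocks with index congruent to $b$ modulo $s$. Then
$$I(W;\xi_{[b]})\le\kappa_{\ell,s}+I(W;\xi_{[b]}|\xi^-_{[b]}).$$
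Within each of the $s$ residue classes, the last terms sum to at most $n\delta$. Hence
$$\frac1m\sum_bI(W;\xi_{[b]})\le\kappa_{\ell,s}+s\ell\delta.$$
Summing (12) and applying Jensen's inequality completes the proof. ∎

## VII. Proofs of Theorems 4.2 and 5.1

In this section $|S'|$ denotes the number of ones in $S'_1,\dots,S'_n$, and we identify a pattern with the set of its ones.

### A. Proof of Theorem 4.2

We use hash-and-forward [18] together with a description of erasure locations, as in [19].

**Lemma 7.1.** Let $S$ be weakly mixing, and let $B_t\le S_t$ be a fixed binary function of $S_{t-r}^{t+r}$. Then the erasure relay channel satisfies
$$C(R_0)\ge\pi+\min\big\{(R_0-h(B))^+,\ (1-\pi)\Pr(B_0=1)\big\}.$$

*Proof.* Choose the codewords independently and uniformly. A wrong codeword agrees with $Y^n$ with probability $2^{-|S'|}$. So all rates below $\pi$ are achievable without the relay.

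Suppose $R_0>h(B)+2\epsilon$. The relay computes $B_t$ for $r<t\le n-r$ and sets the other values to zero. By the Shannon–McMillan theorem, it can describe this pattern in $n(h(B)+\epsilon)$ bits with vanishing failure probability. It also sends the image of $(B_tX_t)_{t\le n}$ under a uniformly random binary matrix with $k=n(R_0-h(B)-2\epsilon)$ rows.

Given the patterns, a wrong codeword agrees with both $Y^n$ and this hash with probability at most
$$2^{-|S'\cup B|}+2^{-|S'|-k}.$$
By the ergodic theorem, $|S'|/n\to\pi$ and $|S'\cup B|/n\to\pi+(1-\pi)\Pr(B_0=1)$. A union bound, followed by $\epsilon\to0$, proves the lemma. ∎

If $N$ is Kolmogorov, so are its stationary codings, and Theorem 4.1 gives statement 2.

Otherwise, choose $E\in\mathcal T$ with $\pi=\Pr(E)\in(0,1)$, and put $S_t=1_E\circ T^t$. This process is weakly mixing and has entropy rate zero. Lemma 7.1 with $B=S$ gives $C(R_0)\ge\min\{\pi+R_0,2\pi-\pi^2\}$, which is the cut-set bound. So statement 2 fails. ∎

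### B. Proof of Theorem 5.1

The Kolmogorov case is contained in Theorem 4.1, and (5) gives $C^+(R_0)\le\pi+R_0$ in general. It remains to prove achievability when the tail $\mathcal T$ of $S$ is nontrivial. We use partial decode-and-forward [1] on parity bits that the relay is predictably more likely to receive.

**A predictable parity.** There is a nonempty finite set $A\subset\mathbb Z$ for which
$$q=\Pr(S_t=1\text{ for all }t\in A\mid\mathcal T)$$
is not almost surely constant. Otherwise, by inclusion–exclusion, every cylinder would be independent of $\mathcal T$, and $\mathcal T$ would be trivial. Since $\mathcal T$ is shift invariant, we may assume $A\subseteq[1:k]$. Put
$$B_t=1\{q>\mathbb Eq\}\circ T^t,\qquad Q_t=\prod_{i\in A}S_{t+i},\qquad Q'_t=\prod_{i\in A}S'_{t+i},$$
and
$$r^*=\tfrac1k\big(\mathbb E[B_0Q_0]-\mathbb E B_0\,\mathbb E Q_0\big)=\tfrac1k\mathbb E(q-\mathbb Eq)^+>0.$$
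Fix $0<R_0\le r^*$ and a small $\epsilon>0$.

**Feedback.** Since $h(B)=0$, there are a multiple $L$ of $k$ and a set $\mathcal B$ of at most $2^{\epsilon L}$ words such that $\Pr(B_0^{L-1}\in\mathcal B)\ge1-\epsilon$. The word $B_0^{L-1}$ is $\mathcal T$-measurable, and hence a function of $S_{-\infty}^0$. So there are $r\ge1$ and $F:\{0,1\}^r\to\mathcal B$ with
$$\Pr\big(F(S_{-r+1}^0)\ne B_0^{L-1}\big)\le2\epsilon.$$
At each time $iL\ge r$, the relay feeds back the forecast $\hat B_{iL}^{iL+L-1}=F(S_{iL-r+1}^{iL})$. Earlier forecasts are set to zero. The feedback rate is at most $\epsilon$.

For $t\in k\mathbb Z$ with $0\le t\le n-k$, call the frame $[t+1:t+k]$ *active* if $\hat B_t=1$. The source knows this before the frame begins. Let $F_Z$ and $F_Y$ count the active frames with $Q_t=1$ and with $Q'_t=1$, respectively.

By the ergodic theorem for $T^L$, the ratios $F_Z/n$ and $F_Y/n$ converge almost surely to constants $f_Z$ and $f_Y$. These are within $2\epsilon$ of $\frac1k\mathbb E[B_0Q_0]$ and $\frac1k\mathbb EB_0\,\mathbb EQ_0$. Thus
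$$f_Z-f_Y\ge r^*-4\epsilon.$$

**Encoding.** Split the message into $(M_1,M_2)$, with rates
$$R_1=f_Y+R_0-5\epsilon\le f_Z-\epsilon,\qquad R_2=\pi-f_Y-\epsilon.$$
Both are positive for small $\epsilon$, because $\mathbb EB_0<1$ and $\mathbb EQ_0\le\pi$.

Draw independent fair bits $u_t(m_1)$, one for each frame, and independent uniform words $v(m_1,m_2)\in\{0,1\}^n$. The source sends $v(M_1,M_2)$ with one modification. In each active frame it sets the bit at $t+\min A$ so that the bits on $t+A$ have parity $u_t(M_1)$.

**Decoding.** Condition on $(S,S')$, which fixes the active frames and is independent of the codebook. The relay sees $F_Z$ of the bits $u_t(M_1)$, and a wrong $m_1$ matches them with probability $2^{-F_Z}$. So the relay decodes $M_1$ reliably. It sends the destination its forecasts and the first $n(R_0-5\epsilon)$ bits of $M_1$.

The destination has two kinds of wrong candidates.

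- At most $2^{n(\pi-\epsilon)}$ have $m_1\ne M_1$. Their codewords are uniform and independent of the transmitted one. Each matches $Y^n$ with probability $2^{-|S'|}$.
- At most $2^{n(\pi-f_Y-\epsilon)}$ have $m_1=M_1$. Their codewords are uniform subject to the same parity checks as the transmitted one. The checks have disjoint supports, and exactly $F_Y$ of them are fully observed. Each candidate therefore matches with probability $2^{-(|S'|-F_Y)}$.

Both union bounds tend to zero. Hence the rate $\pi+R_0-6\epsilon$ is achievable with feedback rate $\epsilon$. Letting $\epsilon\to0$ proves the theorem. ∎

## VIII. Proof of Theorem 5.2

Let $(U_t)$ be i.i.d. nonnegative integers with law $(p_\ell)$ and mean $1/2$. A burst of $U_t$ successful receptions starts at time $t$. That is, $S_t=1$ if and only if $U_i>t-i$ for some $i\le t$. The tail of $S$ is contained in that of $U$, so $S$ is Kolmogorov by the zero–one law.

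Put $\Lambda(L)=\sum_{\ell\ge L}\ell p_\ell\le1/2$. By independence, time $0$ is covered by a burst of length at least $L$ with probability at least $1-e^{-\Lambda(L)}\ge\Lambda(L)/2$. Together with a union bound, this gives $1/4\le\pi\le1/2$. Hence $C_{\rm CS}(R_0)=\pi+R_0$ for $R_0\le1/8$.

### A. Upper Bounds on the Gap

For $L\ge2$, let $B_t=1$ when $t$ lies in an interval of $L$ consecutive ones of $S$. Then $b:=\Pr(B_0=1)\ge\Lambda(L)/2$. Every run of ones in $B$ has length at least $L$, so $\Pr(B_0\ne B_1)\le2b/L\le1/2$. Therefore
$$h(B)\le H_2(2b/L)\le\frac{2b}L\log\frac{eL}{2b}.$$
Lemma 7.1 gives $C(b/2)\ge\pi+b/2-h(B)$. Use that code for a fraction $2R_0/b$ of the time and direct transmission for the rest. This yields
$$G(R_0)\le\frac{4R_0}L\log\frac L{R_0}\qquad\text{whenever }0<R_0\le\Lambda(L)/4.\tag{13}$$

For part 1, let $\alpha=\beta/(\beta-1)\in(1,2)$ and take $p_\ell$ proportional to $\ell^{-1-\alpha}$ for $\ell\ge1$. Then $\Lambda(L)=\Theta(L^{1-\alpha})$. So (13) applies with $L=\Theta(R_0^{1-\beta})$ and gives the stated upper bound.

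For part 2, choose $2\le L_1<L_2<\cdots$ such that
$$L_i^{-1}\log(2^{i+3}L_i)\le\omega(2^{-i-3}).$$
Put $p_{L_i}=2^{-i-1}/L_i$, with the remaining mass at zero. Then $\Lambda(L_i)=2^{-i}$. For $2^{-i-3}<R_0\le2^{-i-2}$, inequality (13) gives $G(R_0)\le\omega(R_0)$. Positivity follows from Theorem 4.1.

### B. The Lower Bound in Part 1

We use Marton's sequential coupling [20]. For a code without feedback, put $W=(M,I_n)$ and $na=H(I_n|M)$. Let $q^{(t)}$ be the conditional law of $U_t$ given $(W,U_1^{t-1})$. Then
$$\mathbb E q^{(t)}=p,\qquad\sum_{t=1}^n\mathbb E D(q^{(t)}\|p)=I(W;U^n)\le na.$$

For $t=1,\dots,n$ in turn, draw $\tilde U_t$ so that $(U_t,\tilde U_t)$ is a maximal coupling of $q^{(t)}$ and $p$. For $t\le0$, draw $\tilde U_t\sim p$ independently. Then $\tilde U$ is i.i.d. and independent of $W$. The output $\tilde Y^n$ that it generates has the same joint law with $I_n$ as $Y^n$.

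Bursts starting at times $t\le0$ cover $o(n)$ positions of $[1:n]$ in expectation, since $\mathbb EU_0<\infty$. A disagreement at a time $t\ge1$ affects at most $U_t+\tilde U_t$ positions. Hence
$$\Delta:=\mathbb E\,d(\tilde Y^n,Z^n)\le\frac1n\sum_{t=1}^n\mathbb E\sum_\ell\ell\,|q^{(t)}_\ell-p_\ell|+o(1).$$

The terms with $\ell\ge L$ contribute at most $2\Lambda(L)$. For the others, write $|q_\ell-p_\ell|=(\sqrt{q_\ell}+\sqrt{p_\ell})|\sqrt{q_\ell}-\sqrt{p_\ell}|$. Apply the Cauchy–Schwarz inequality and the bound $\sum_\ell(\sqrt{q_\ell}-\sqrt{p_\ell})^2\le D(q\|p)$. This gives
$$\Delta\le2\Lambda(L)+2\Big(a\sum_{\ell<L}\ell^2p_\ell\Big)^{1/2}+o(1).$$

Let $a_0=c_1(R_0/\log(1/R_0))^\beta$. If $a\le a_0$, the choice $L=\lceil a_0^{-1/\alpha}\rceil$ gives $\Delta=O(a_0^{1/\beta})+o(1)$. Since $H(Y^n)=H(Z^n)$, Fano's inequality applied letter by letter yields
$$H(I_n|Y^n)=H(\tilde Y^n|I_n)-H(Z^n|I_n)\le H(\tilde Y^n|Z^n)\le n\big(H_2(\Delta)+\Delta\big).$$
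For small $c_1$, small $R_0$ and large $n$, this is at most $nR_0/2$.

If instead $a>a_0$, then $H(I_n|Y^n)-na\le n(R_0-a_0)$. In both cases (5) gives $G(R_0)\ge\min\{a_0,R_0/2\}$, which equals $a_0$ for small $R_0$. ∎

## IX. Conclusion

The geometric step of [4] and its conclusion have different ranges of validity. For channels that reveal their noise, the geometric step requires Bernoulli noise. The gap to the multiple-access cut persists for all Kolmogorov noise, and Theorems 4.2 and 5.1 show that among weakly mixing processes it extends no further.

The characterization for a fixed erasure channel uses feedback of vanishing rate. We have not determined whether a nontrivial tail suffices without feedback and without recoding the noise.

## Appendix: Proof of Proposition 4.1

Fix $\epsilon\in(0,1)$, and choose $\delta$ so that the hypothesis holds with $\epsilon^2/2$ and $2\delta$. Let $\mu$ be the law of $N^n$. Call a set *isolated* if it has measure at least $2^{-n\delta}$ and its closed $\epsilon$-neighborhood has measure at most $1/2$.

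Take a maximal family of disjoint isolated sets, with union $E$. Let the relay report which of these sets contains $N^n$, or that none does. Its message takes at most $2^{n\delta}+1$ values, so the hypothesis applies for large $n$. Since $N'$ is independent of $N$,
$$\epsilon\mu(E)/2\le\mathbb E\,d\big(Y^n,f_n^{-1}(I_n)\big)\le\epsilon^2/2.$$
Thus $\mu(E)\le\epsilon$.

Let $F$ be 1-Lipschitz for $d$, with $\mu$-median $m$. The $\epsilon$-neighborhood of $\{F>m+\epsilon\}\setminus E$ lies in $\{F>m\}$. By maximality, $\{F>m+\epsilon\}\setminus E$ has measure less than $2^{-n\delta}$. The same holds for $\{F<m-\epsilon\}\setminus E$.

For any law $\nu$ and any set $A$, data processing gives $\nu(A)\log(1/\mu(A))\le D(\nu\|\mu)+1$. Since $|F-m|\le1$,
$$\int|F-m|\,d\nu\le\epsilon+\nu(E)+\frac{2(D(\nu\|\mu)+1)}{n\delta}.$$
Apply this to $\nu$ and to $\mu$. Kantorovich duality gives
$$\bar d(\nu,\mu)\le3\epsilon+\nu(E)+\frac{2D(\nu\|\mu)+4}{n\delta}.$$

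Finally, take $\nu=P_{N^n|N_{-\infty}^0}$. Then $\mathbb E\nu(E)\le\epsilon$ and $\mathbb ED(\nu\|\mu)=H(N^n)-nh(N)=o(n)$. Hence $\limsup_n\mathbb E\,\bar d(\nu,\mu)\le4\epsilon$. Since $\epsilon$ is arbitrary, $N$ is very weak Bernoulli. ∎
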